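# The exact price of an uncertain budget in Active Hypothesis Testing.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed budget active hypothesis testing when the budget is only known to lie between $T$ and $\Lambda T$. For every finite bandit class, a fraction $(1+\Lambda^{-2})/2$ of the optimal minimax exponent can be kept over this whole range. We construct Bernoulli classes with two composite hypotheses which show that this fraction is best possible for every $\Lambda$. We then turn to the Blackwell Approachability algorithm of Vijayan (2025) for simple hypotheses, and prove that it always attains at least half of the optimal exponent. An example with four simple hypotheses and three Bernoulli arms shows that no B-set, convex or not, improves the constant one half.

## 1. Introduction.

In active hypothesis testing an agent must decide which of $m$ hypotheses is true. Before each sample it chooses which of $K$ arms to observe. With a budget of $T$ samples, the best worst-case error probability decays like $e^{-R^*T}$. The general algorithms known to approach $R^*$ plan backwards from the deadline. In practice a trial may be cut short or extended. We ask how much of $R^*$ survives when the budget can be any number between $T$ and $\Lambda T$.

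The question comes from the work of Vijayan (2025) on Active Simple Hypothesis Testing (ASHT), where each hypothesis is a single bandit. That paper gives two algorithms. The first solves a PDE backwards in time, and is nearly optimal but expensive. The second uses Blackwell Approachability and is much cheaper. It was numerically close to optimal, and quantifying its gap was left open. An approachability strategy never looks at the deadline. Any loss caused by an uncertain budget therefore limits every refinement of this method.

**Literature Review:** Hayashi (2009) showed that one repeated arm is optimal for two simple hypotheses, so the budget is irrelevant there. Nitinawarat et al. (2013) showed that adaptivity helps with three hypotheses. Komiyama et al. (2022) characterized the optimal exponent for a known budget.

Algorithms that do not use the budget are called *anytime*. Restarting with doubled budgets makes any algorithm anytime at the cost of a factor four (Russell and Zilberstein, 1991). Zhao et al. (2023) use doubling for best arm identification. Komiyama et al. (2025) give an anytime algorithm that is optimal up to a constant factor. The lower bounds of Degenne (2023) and Goldberger (2026) concern a different loss, that of not knowing the instance.

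In game theory, known and unknown horizons correspond to weak and ordinary approachability. These notions can differ for non-convex targets (Blackwell, 1956; Vieille, 1992).

**Contribution of the current work:**

1. We give an algorithm that keeps a fraction arbitrarily close to $(1+\Lambda^{-2})/2$ of $R^*$ on every finite class (Theorem 4.3). For every finite $\Lambda>1$ this exceeds both $1/2$ and the fraction $1/\Lambda$ obtained by stopping at $T$.
2. We prove a matching impossibility result, using one family of classes for all $\Lambda$ (Theorem 5.2).
3. We show that the worst-case ratio between the approachability exponent of Vijayan (2025) and $R^*$ is exactly $1/2$, and that no other approachability strategy has a better ratio (Theorem 6.2).

The classes in item 2 have composite hypotheses. For simple hypotheses we show that the formula is correct up to $O((\Lambda-1)^3)$ as $\Lambda\to1$, and in the limit $\Lambda\to\infty$ (Theorem 6.1). We do not determine the curve for simple hypotheses in between.

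**Organization of the paper:** Section 2 sets up the problem and Section 3 states the closest earlier results. Section 4 gives the algorithm and Section 5 the matching construction. Section 6 treats simple hypotheses and approachability. Sections 7 and 8 contain a summary and open problems. All proofs are in the Appendix.

## 2. Preliminaries.

An *instance* $\nu=(\nu_a)_{a\in[K]}$ assigns a distribution to each arm. A *bandit class* $\xi$ is a disjoint union of nonempty hypotheses $\xi_1,\dots,\xi_m$, with $m\ge2$. We write $i^*(\nu)=j$ when $\nu\in\xi_j$. The KL divergence is $D(\cdot\|\cdot)$, logarithms are natural, and $y_+=\max(y,0)$. The smallest and second smallest entries of a vector $h$ are $h_{(1)}$ and $h_{(2)}$. For $x\in\mathbb R^\xi$ let
$$g(x)=\max_{j\in[m]}\ \min_{\nu\notin\xi_j}x_\nu .$$

### 2.1 Assumptions.

1. There is a finite alphabet $\mathcal X$, and $\nu_a(y)>0$ for all $\nu$, $a$ and $y\in\mathcal X$.
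2. The class $\xi$ is finite.

ASHT is the case $\xi_j=\{\nu^j\}$ for all $j$. In that case $g(x)=x_{(2)}$.

### 2.2 Problem Formulation.

Fix $\Lambda\ge1$ and write $T'=\lfloor\Lambda T\rfloor$ throughout. An algorithm is a sequence $\mathbb A=(\mathbb A_T)$. The rule $\mathbb A_T$ samples adaptively, possibly with randomization. At each integer time $t\in[T,T']$ it gives a recommendation $\hat i_t$ based on the first $t$ samples.

**Definition 2.1.** The optimal exponent under uncertainty $\Lambda$ is
$$R(\Lambda)=\sup_{\mathbb A}\ \liminf_{T\to\infty}\ \min_{T\le t\le T'}\ \min_{\nu\in\xi}\ -\frac1t\log P_{\nu,\mathbb A_T}\big(\hat i_t\ne i^*(\nu)\big).$$

The usual minimax exponent is $R^*=R(1)$. An anytime algorithm is one whose rule does not depend on $T$. Its minimax exponent is at most $R(\Lambda)$ for every $\Lambda$.

**Definition 2.2.** Let $\rho(\Lambda)$ be the infimum of $R(\Lambda)/R^*$ over all classes with $R^*>0$. Let $\rho_s(\Lambda)$ be the same infimum over ASHT classes.

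Our question is the following.

> *What is $\rho(\Lambda)$, and how much of $R^*$ can approachability guarantee?*

## 3. Previous relevant work.

**Komiyama et al. (2022, 2025):** The first paper identifies $R^*$ with a limit $R^{go}_\infty$ of bounds defined through batches. Theorem 2 of the second paper gives, for best arm identification, an algorithm whose exponent is arbitrarily close to half of the one-batch bound $R^{go}_1\ge R^*$. The constant $1/2$ thus appears there first on the achievability side. We do not use either result in our proofs.

**Vijayan (2025):** For an ASHT class, consider the following repeated game. The agent picks $w\in\Delta_K$, nature picks distributions $(Q_a)_{a\in[K]}$, and the payoff is $\big(\sum_a w_aD(Q_a\|\nu^i_a)\big)_{i\in[m]}$. The target set is
$$\mathcal T_R=\{x: g(x)\ge R\}.$$
It is *approachable* if the agent can make the distance from the average payoff to $\mathcal T_R$ tend to zero against every play of nature. A *B-set* is a closed set satisfying Blackwell's separation condition. We need only the fact that a set containing a B-set is approachable.

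For $p\in\Delta_m$ let
$$H_a(p)=\min_Q\sum_i p_iD(Q\|\nu^i_a)=-\log\sum_{y\in\mathcal X}\prod_i\nu^i_a(y)^{p_i},\qquad H(p)=\max_aH_a(p).$$
Let $\beta_{ij}$ range over distributions supported on $\{i,j\}$. Let $\mathcal M(R)$ be the set of pairs $i<j$ with $\sup_{\beta_{ij}}\min_aH_a(\beta_{ij})<R$.

**Theorem 3.1 (Vijayan, 2025, Section 7).** *The set $\mathcal T_R$ contains a B-set whenever*
$$R\le\sup_\beta\ \inf_{\lambda\in\Delta_{\mathcal M(R)}}H\Big(\sum_{(i,j)\in\mathcal M(R)}\lambda_{ij}\beta_{ij}\Big),\tag{1}$$
*where the right side is $+\infty$ if $\mathcal M(R)$ is empty.*

The supremum of all $R$ satisfying (1) is called $R_{approach}$. It is the exponent guaranteed by the Approachability algorithm of that paper as the number of batches grows. The paper proves that it is at least the best static exponent, and asks in its Section 9 how far it can be from $R^*$.

## 4. An algorithm for an uncertain budget.

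### 4.1 A game with $B$ rounds.

We use a discrete version of the game in Vijayan (2025). The state $x\in\mathbb R^\xi$ starts at zero. In each of $B$ rounds the agent picks an arm $a$, nature then picks a distribution $Q$ on $\mathcal X$, and each $x_\nu$ increases by $D(Q\|\nu_a)$. The agent maximizes the final value of $g(x)$ and nature minimizes it. By continuity and compactness, backward induction gives a value $v_B$ and optimal strategies for both players.

**Lemma 4.1.** $R^*\le\liminf_{B\to\infty}v_B/B$.

The proof is a standard change of measure, given in Appendix A.1.

Let $\sigma$ be an optimal strategy of the agent. Every play of $\sigma$ ends with an *answer* $J\in[m]$ such that
$$\sum_{l=1}^BD(Q_l\|\nu_{a_l})\ge v_B\qquad\text{for all }\nu\notin\xi_J.\tag{2}$$
To run a round of $\sigma$ on data, we pull the prescribed arm for one batch and use the empirical distribution as nature's move. Inequality (2) holds for all moves of nature, so it holds whatever batch sizes we use.

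### 4.2 The Tapered Replay algorithm.

The classical way to ignore the deadline is to vote over many short independent runs. This can waste half of the samples, because the runs may split evenly between two answers. We instead let the runs share their early rounds, so that a disagreement wastes only the late rounds.

Fix integers $B\ge1$ and $N>\Lambda$, and set
$$c=\frac2{1+\Lambda^{-2}},\qquad y_0=\frac N\Lambda,\qquad n=\Big\lfloor\frac T{(cB+1)y_0}\Big\rfloor,$$
$$\phi(y)=\frac c2\Big(1-\frac{y_0^2}{y^2}\Big)_+,\qquad d_k=\lceil B\phi(k)\rceil\quad(k\in[N]).$$
Since $y_0>1$ and $c\le2$, we have $0=d_1\le\dots\le d_N\le B$. We take $T$ large enough that $n\ge1$.

**Algorithm 1: Tapered Replay.**

1. *Pilot.* Run $\sigma$ once. In round $l$ use a batch of $n\cdot\#\{k\in[N]: l\le B-d_k\}$ samples.
2. Set a counter $h_j=0$ for each $j\in[m]$.
3. While $k:=h_{(2)}+1$ is at most $N$, do a *replay of level $k$*:
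   - Rewind $\sigma$ to the end of round $B-d_k$ of the pilot.
   - Play the last $d_k$ rounds with $n$ fresh samples each, and let $J$ be the answer.
   - Add one to $h_j$ for every $j\ne J$ with $h_j<k$.
4. Whenever a recommendation is required, output a $j$ with the smallest counter.

A replay with $d_k=0$ uses no samples and returns the answer of the pilot. Samples left after the loop ends are ignored.

Define $x_\nu$ so that $nx_\nu$ is the sum, over all finished batches, of the batch size times $D(Q\|\nu_a)$. Here $a$ is the arm of the batch and $Q$ is its empirical distribution.

**Lemma 4.2.** *The following hold on every sample path.*

1. *At all times after the pilot, $x_\nu\ge h_jv_B$ for every $j$ and every $\nu\in\xi_j$.*
2. *For $k\in[N]$, $h_{(2)}$ reaches $k$ within $(cB+1)\max(k,y_0)\,n$ samples.*

The proof is in Appendix A.2.

**Theorem 4.3.** *For every class and every $\Lambda\ge1$,*
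$$R(\Lambda)\ge\frac{1+\Lambda^{-2}}2\,R^*.$$

The proof is in Appendix A.3.

**Remark 4.4.** The constant arises as follows. Measure time in units of $nB$ samples. Let $F(y)$ be the time to reach level $y$ when all replays agree, so a replay of level $y$ takes time about $F'(y)$. If the recommendation is overturned at level $y$, up to $y$ further replays are needed. The worst-case time is therefore $F+yF'=(yF)'$. Setting this equal to $c\max(y,y_0)$, with $F(N)=N$, gives our $c$ and $\phi=F'$.

## 5. A class on which the algorithm cannot be improved.

### 5.1 Cost tables.

Our examples are weighted versions of the lie-counting game of Berlekamp (1964). A *cost table* specifies a charge $\kappa_a(y,\nu)\ge0$ for each arm $a$, output $y\in\{0,1\}$ and instance $\nu$. For each $a$ and $\nu$, at least one of the two charges is zero. Given $L>0$, the table defines the Bernoulli class with $\nu_a(y)\propto e^{-L\kappa_a(y,\nu)}$. Then
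$$\tfrac12e^{-L\kappa_a(y,\nu)}\le\nu_a(y)\le e^{-L\kappa_a(y,\nu)}.\tag{3}$$

Let $z_\nu(t)$ be the total charge to $\nu$ after $t$ pulls. A deterministic sampling rule *holds rate $r$* if $g(z(t))\ge rt$ for every output sequence and every integer $t\in[T,T']$.

**Lemma 5.1.**

1. *Suppose that for each integer $N$ some deterministic rule reaches $g(z)\ge N$ within $\theta N+O(1)$ pulls on every output sequence. Then $R^*\ge L/\theta-\log2$.*
2. *Suppose that for all large $T$ no rule holds rate $r$. Then $R(\Lambda)\le Lr+\log2$.*

The proof is in Appendix B.1.

### 5.2 The construction.

Fix an integer $q\ge16$. The two hypotheses are $\xi_1=\{u_1,\dots,u_q\}$ and $\xi_2=\{w_1,\dots,w_q\}$. For each $k\in[q]$ there are two arms, $A_k$ and $E_k$.

| Arm | Output 0 charges | Output 1 charges |
|---|---|---|
| $A_k$ | $q$ to $w_k$ | $q^2$ to every $u_j$ with $j\ne k$ |
| $E_k$ | $q/k$ to $u_k$ | $q^2$ to every $w_j$ |

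*Table 1: The extremal class. Charges that are not listed are zero.*

Each $w_k$ is cheap to exclude as long as $A_k$ returns zeros. If $A_k$ starts returning ones, the agent must exclude $u_k$ instead, and this takes longer for larger $k$. An agent who knows the budget deals with the largest $k$ first, as in Jackson's (1955) scheduling rule. An agent who does not know the budget must make progress on every $w_k$ by time $T$. Nature then switches an arm on which too little progress was made.

**Theorem 5.2.** *For every $\varepsilon>0$ there are $q$ and $L$ such that the class of Table 1 has $R^*>0$ and*
$$R(\Lambda)\le\Big(\frac{1+\Lambda^{-2}}2+\varepsilon\Big)R^*\qquad\text{for all }\Lambda\ge1.$$
*Together with Theorem 4.3, this gives*
$$\rho(\Lambda)=\frac{1+\Lambda^{-2}}2 .$$

The proof is in Appendix B.2.

**Remark 5.3.** The example can be made into a best arm identification problem. For $j=1,2$, add an arm with mean $1-\eta$ on $\xi_j$ and mean $1-2\eta$ elsewhere. For small $\eta$ it is the unique best arm on $\xi_j$. In the proof, let these arms always return 1. That output has probability at least $1/2$ under every instance, so these pulls can be given charge zero and the argument is unchanged.

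## 6. Simple hypotheses and the limit of Blackwell Approachability.

For simple hypotheses the main example is smaller. It has a parameter $M\ge1$.

| Arm | Output 0 charges | Output 1 charges |
|---|---|---|
| $\mathsf A$ | $(1,1,0,0)$ | $(0,0,M,M)$ |
| $\mathsf B$ | $(0,0,1,1)$ | $(M,M,0,0)$ |
| $\mathsf C$ | $(0,M,1,0)$ | $(1,0,0,M)$ |

*Table 2: Four simple hypotheses on three Bernoulli arms. Entry $i$ of a vector is the charge to hypothesis $i$.*

With a known budget, a short test on $\mathsf C$ excludes hypothesis 2 or 4, and the agent then commits to $\mathsf B$ or $\mathsf A$. With an unknown budget, nature can later reverse the result of this test. The agent can change its commitment only by passing through a tie between hypotheses 1 and 3. At the tie, each of them has been charged for only half of the samples.

**Theorem 6.1.** *For all $\Lambda\ge1$,*
$$\frac{1+\Lambda^{-2}}2\le\rho_s(\Lambda)\le\frac12\Big(1+\frac2{\sqrt\Lambda}\Big)^2 .$$
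*For $1\le\Lambda\le e$ we also have $\rho_s(\Lambda)\le1-\dfrac{\log\Lambda}\Lambda$.*

The proof is in Appendix C.1. The last bound exceeds the lower bound by $(\sinh(\log\Lambda)-\log\Lambda)/\Lambda=O((\Lambda-1)^3)$. Table 3 gives some values.

| $\Lambda$ | 1.1 | 1.5 | 2 | $\to\infty$ |
|---|---|---|---|---|
| $\max(1/\Lambda,1/2)$ | 0.9091 | 0.6667 | 0.5 | 0.5 |
| $\rho(\Lambda)$ | 0.9132 | 0.7222 | 0.625 | 0.5 |
| Upper bound on $\rho_s(\Lambda)$ | 0.9134 | 0.7297 | 0.6534 | 0.5 |

*Table 3: Fractions of $R^*$, rounded to four decimals.*

**Theorem 6.2.**

1. *Every ASHT class satisfies $R_{approach}\ge R^*/2$.*
2. *For every $\varepsilon>0$ there are $M$ and $L$ such that, in the class of Table 2, $\mathcal T_R$ is not approachable for any $R\ge(\frac12+\varepsilon)R^*$. For such $R$, the set $\mathcal T_R$ contains no B-set, and no anytime algorithm attains the exponent $R$.*

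*In particular, the infimum of $R_{approach}/R^*$ over ASHT classes with $R^*>0$ is exactly $1/2$.*

The proof is in Appendix C.2.

## 7. Summary.

If the budget is known up to a factor $\Lambda$, the fraction of the minimax exponent that can always be kept is exactly $(1+\Lambda^{-2})/2$. Tapered Replay approaches this fraction (Theorem 4.3), and two composite hypotheses suffice to rule out anything better (Theorem 5.2). For simple hypotheses, the B-set of Vijayan (2025) always secures half of the optimal exponent, and no approachability strategy has a better worst-case guarantee (Theorem 6.2). A general guarantee above one half requires information about the deadline.

## 8. Future Work.

1. Theorem 6.1 places $\rho_s(\Lambda)-\frac12$ between the orders $\Lambda^{-2}$ and $\Lambda^{-1/2}$ for large $\Lambda$. What is the true order?
2. Approachability loses nothing with two simple hypotheses and can lose a factor arbitrarily close to two with four. What is the worst case with three?
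3. Our examples use large likelihood ratios. How does the price change when the likelihood ratios are bounded, or when the arms are Gaussian?

## Appendix A. Proofs of results in Section 4.

### A.1 Proof of Lemma 4.1.

Take an algorithm with budget $B$ and fix its random seed. Generate observations as follows. When the algorithm picks arm $a_t$, let $Q_t$ be nature's optimal reply in the $B$-round game, and draw $Y_t$ from $Q_t$. Call the resulting law $\mathbb Q$, and put
$$X_\nu=\sum_{t=1}^B\log\frac{Q_t(Y_t)}{\nu_{a_t}(Y_t)},\qquad x_\nu=\sum_{t=1}^BD(Q_t\|\nu_{a_t}).$$
Under $\mathbb Q$, the difference $X_\nu-x_\nu$ is a sum of martingale differences. Their variances are at most
$$S=\sup_{Q,a,\nu}\sum_yQ(y)\log^2\frac{Q(y)}{\nu_a(y)}<\infty.$$
By Chebyshev's inequality, with probability at least $1/2$ we have $X_\nu\le x_\nu+\sqrt{2|\xi|SB}$ for all $\nu$.

Nature's strategy ensures $g(x)\le v_B$. So on every path some $\nu$ with $i^*(\nu)\ne\hat i_B$ has $x_\nu\le v_B$. Hence
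$$\sum_\nu P_\nu(\hat i_B\ne i^*(\nu))\ \ge\ \mathbb E_{\mathbb Q}\sum_{\nu:\,i^*(\nu)\ne\hat i_B}e^{-X_\nu}\ \ge\ \tfrac12e^{-v_B-\sqrt{2|\xi|SB}}.$$
Average over the seed, take logarithms and divide by $B$. ∎

### A.2 Proof of Lemma 4.2.

*Part 1.* Let $(a_l,Q_l)$ be the moves of the pilot, and put
$$s_k(\nu)=\sum_{l\le B-d_k}D(Q_l\|\nu_{a_l}).$$
These numbers are nonnegative and nonincreasing in $k$. We prove the stronger statement
$$x_\nu\ge h_jv_B+\sum_{i=h_j+1}^Ns_i(\nu)\qquad(\nu\in\xi_j).\tag{4}$$
By the choice of batch sizes, (4) holds with equality at the end of the pilot.

The left side never decreases, so we need only check the replays that raise $h_j$. Suppose a replay of level $k$ raises $h_j$ from $i-1$ to $i$. Then $i\le k$ and $J\ne j$. The first $B-d_k$ rounds of the pilot, followed by the replay, form a complete play of $\sigma$. By (2), the replay adds at least
$$v_B-s_k(\nu)\ge v_B-s_i(\nu)$$
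to $x_\nu$. The right side of (4) increases by exactly $v_B-s_i(\nu)$, so (4) is preserved.

*Part 2.* We first show that every replay raises $h_{(1)}$ or $h_{(2)}$. If $h_{(1)}=h_{(2)}$, or if $J$ has the unique smallest counter, then all counters except possibly $h_J$ end above the old value of $h_{(2)}$. So $h_{(2)}$ rises by one. In the remaining case, the unique smallest counter rises by one.

Consider the replays until $h_{(2)}$ reaches $k$. Those that raise $h_{(2)}$ have levels $1,\dots,k$. Each of the others raises $h_{(1)}$ to a value at most $k-1$. So there are at most $k-1$ of these, and each has at most $d_k$ rounds.

The pilot uses $n\sum_{i=1}^N(B-d_i)$ samples. The total number of samples is therefore at most $n\tau$, where
$$\tau=NB-\sum_{i=k+1}^Nd_i+kd_k .$$
Let $F(y)=cy_0$ for $y\le y_0$, and $F(y)=\frac c2(y+y_0^2/y)$ for $y\ge y_0$. Direct calculation gives
$$F'=\phi,\qquad F(N)=N,\qquad F(y)+y\phi(y)=c\max(y,y_0).$$
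Since $\phi$ is nondecreasing, $\sum_{i>k}d_i\ge B\int_k^N\phi=B(N-F(k))$. Thus
$$\tau\le BF(k)+k(B\phi(k)+1)\le(cB+1)\max(k,y_0).\qquad∎$$

### A.3 Proof of Theorem 4.3.

Fix $t\in[T,T']$ and let $k=\lfloor y_0t/T\rfloor$. Then $k\in[N]$ and $\max(k,y_0)\le y_0t/T$. By part 2 of Lemma 4.2, $h_{(2)}\ge k$ at time $t$. If the recommendation is wrong under $\nu\in\xi_j$, then $h_j\ge h_{(2)}$. Part 1 then gives $x_\nu\ge kv_B$.

We use two standard facts (Dembo and Zeitouni, 2009, Lemmas 2.1.2 and 2.1.9). A batch of $b$ samples has at most $(b+1)^{|\mathcal X|}$ possible empirical distributions. Under $\nu_a$, a given one $Q$ has probability at most $e^{-bD(Q\|\nu_a)}$.

The arm and size of each batch are determined by the earlier empirical distributions. Hence any given list of empirical distributions for the batches finished by time $t$ has probability at most $e^{-nx_\nu}$. There are at most $(2N+1)B$ batches, so for fixed $B$ and $N$ the number of such lists is polynomial in $T$. Therefore, uniformly in $t$,
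$$P_\nu(\hat i_t\ne i^*(\nu))\le\operatorname{poly}(T)\,e^{-nkv_B}.$$
Since $k\ge(y_0-1)t/T$, we obtain
$$R(\Lambda)\ge\Big(1-\frac\Lambda N\Big)\frac{v_B}{cB+1}.$$
Let $N\to\infty$, then let $B\to\infty$ and apply Lemma 4.1. ∎

## Appendix B. Proofs of results in Section 5.

### B.1 Proof of Lemma 5.1.

*Part 1.* With budget $T$, run the rule for $N=T/\theta-O(1)$ and recommend a $j$ attaining the maximum in $g(z)$. If this is wrong under $\nu$, then $z_\nu\ge N$. By (3), each such output sequence has probability at most $e^{-LN}$. There are at most $2^T$ sequences.

*Part 2.* Fix the seed of $\mathbb A_T$. There are a time $t\in[T,T']$ and an output sequence of length $t$ with $g(z(t))<rt$. Whatever is recommended there, some $\nu$ with $i^*(\nu)\ne\hat i_t$ has $z_\nu(t)<rt$. By (3), the sequence has probability at least $e^{-(Lr+\log2)t}$ under this $\nu$. Hence
$$\sum_{t=T}^{T'}\sum_{\nu\in\xi}e^{(Lr+\log2)t}\,P_\nu(\hat i_t\ne i^*(\nu))\ge1.$$
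This remains true after averaging over the seed. Some term is then at least $1/(|\xi|T')$, which proves the claim. ∎

### B.2 Proof of Theorem 5.2.

For this class, $g(z)=\max(\min_kz_{u_k},\ \min_kz_{w_k})$.

**Known budget.** For $k=q,q-1,\dots,1$, pull $A_k$ until it has returned $\lceil N/q\rceil$ zeros or $\lceil N/q^2\rceil$ ones. If the zeros come first for every $k$, all $w_k$ have charge at least $N$.

Otherwise stop at the first $k$ where the ones come first. Every $u_j$ with $j\ne k$ now has charge at least $N$. Pull $E_k$ until it returns $\lceil kN/q\rceil$ zeros or $\lceil N/q^2\rceil$ ones. In either case $g(z)\ge N$.

The number of zeros is at most $(q-k+1)\lceil N/q\rceil+\lceil kN/q\rceil\le(q+1)\lceil N/q\rceil$. The number of ones is at most $(q+1)\lceil N/q^2\rceil$. By Lemma 5.1,
$$R^*\ge\frac L{(1+1/q)^2}-\log2.\tag{5}$$

**Uncertain budget.** Suppose that a rule holds a rate $r\ge1/2$, with $T\ge\sqrt q$.

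*Step 1: the state at time $T$.* Let the first $T$ pulls return 0. Let $n_k$ and $e_k$ be the numbers of pulls of $A_k$ and $E_k$ among them. The charge of $w_k$ is then $\ell_k=qn_k$.

If every $u_k$ had charge at least $rT$, we would have $\sum_ke_k\ge rT(q+1)/2>T$. This is impossible, so $\ell_k\ge rT$ for all $k$. Define
$$G(y)=T+\frac1q\sum_j(y-\ell_j)_+=\Big(T-\sum_jn_j\Big)+\frac1q\sum_j\max(y,\ell_j).$$
The first expression shows that $G$ is 1-Lipschitz and that $G(rT)=T$. The second shows that $G(y)\ge y$ and that $G(y)/y$ is nonincreasing.

*Step 2: nature switches one arm.* Fix an integer $t\in(T,T']$ and an index $k$ with $\ell_k<rt$. After time $T$, let $A_k$ return 1 and let all other arms return 0.

The charge of $w_k$ stays at $\ell_k$, so at time $t$ every $u_j$ has charge at least $rt$. Let $s\ge T$ be the first time at which every $u_j$ has charge at least $rs$. Then $T<s\le t$.

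At time $s-1$, every $w_j$ must have charge at least $r(s-1)$. This requires at least $G(r(s-1))-T$ pulls of the arms $A_j$ after time $T$. Also, $u_k$ is charged only by $E_k$ in this play. So $E_k$ is pulled at least $rsk/q-e_k$ times after time $T$. Counting pulls up to time $s$ gives
$$s\ \ge\ G(r(s-1))+\frac{rsk}q-e_k\ \ge\ G(rs)-r+\frac{rsk}q-e_k .$$
Divide by $rs$, and use $T<s\le t$, $r\ge1/2$ and the monotonicity of $G(y)/y$. We get
$$\frac kq\le\frac1r-\frac{G(rt)}{rt}+\frac{1+2e_k}T.\tag{6}$$
This inequality involves only the first $T$ pulls. It therefore holds simultaneously for all pairs $(t,k)$ with $\ell_k<rt$.

*Step 3: summing over $t$.* Fewer than $\sqrt q$ indices have $e_k>T/\sqrt q$. For the other indices, the last term of (6) is at most $3/\sqrt q$. Moreover $G(rt)/(rt)\le G(rT)/(rT)=1/r$. It follows that
$$\frac1q\#\{k:\ell_k<rt\}\le\frac1r-\frac{G(rt)}{rt}+\frac4{\sqrt q}.$$
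Write $G_t=G(rt)$. By the definition of $G$, the increment $G_t-G_{t-1}$ is at most $r$ times the left side. Multiplying by $t$ and rearranging gives
$$(t+1)G_t-tG_{t-1}\le t\Big(1+\frac{4r}{\sqrt q}\Big).$$
Sum over $t=T+1,\dots,T'$. The left side telescopes. Using $G_T=T$ and $G_{T'}\ge rT'$, we obtain
$$r\Big(1-\frac2{\sqrt q}\Big)\le\frac12+\frac{T(T+1)}{2T'(T'+1)}.$$
The right side tends to $(1+\Lambda^{-2})/2$ as $T\to\infty$. By Lemma 5.1,
$$R(\Lambda)\le L\,\frac{1+\Lambda^{-2}}{2(1-2/\sqrt q)}+\log2 .$$
Divide by (5), and take $q$ and $L$ large. The error in the ratio tends to zero uniformly in $\Lambda$. ∎

## Appendix C. Proofs of results in Section 6.

### C.1 Proof of Theorem 6.1.

The lower bound is Theorem 4.3.

**First upper bound.** We use Table 2. It has a symmetry that exchanges hypotheses $1\leftrightarrow3$ and $2\leftrightarrow4$, arms $\mathsf A\leftrightarrow\mathsf B$, and the two outputs of $\mathsf C$.

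With a known budget, proceed as follows.

1. Pull $\mathsf C$ until one output has appeared $\lceil N/M\rceil$ times. By symmetry assume it is 0, so that $z_2\ge N$.
2. Pull $\mathsf B$ until it returns $N$ zeros or $\lceil N/M\rceil$ ones. In the first case $z_3,z_4\ge N$, and we stop.
3. In the second case $z_1\ge N$. Pull $\mathsf C$ until $z_3\ge N$ or $z_4\ge N$.

At the end, three hypotheses have charge at least $N$. Each zero in steps 2 and 3 adds one to $z_3$, so there are at most $N$ such zeros. There are at most $4\lceil N/M\rceil$ other pulls. Hence
$$R^*\ge\frac L{1+4/M}-\log2.\tag{7}$$

**Claim C.1.** *Let $r>\frac12(1+M/\Lambda)$ and let $T$ be large enough. Start from any history of $T$ pulls in which $\mathsf A$ and $\mathsf B$ returned only zeros. Then nature can force $g(z(t))<rt$ for some $t\in[T,T']$, while $\mathsf A$ and $\mathsf B$ keep returning zeros. This remains true if each pull may be split fractionally among the arms.*

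*Proof of the claim.* As long as $\mathsf A$ and $\mathsf B$ return zeros, $z_1(t)+z_3(t)=t$. By symmetry assume $z_1(T)\le z_3(T)$. Let $\mathsf C$ return 1 after time $T$.

Suppose that $g(z(t))\ge rt$ throughout $[T,T']$. Then $\max(z_1,z_3)\ge rt$, so $|z_3-z_1|\ge(2r-1)t>1$. The difference $z_3-z_1$ changes by at most one per pull, so its sign never changes. Hence $z_1(T')<T'/2<rT'$, which forces $z_2(T')\ge rT'$ and $z_3(T')\ge rT'$.

The sum $z_2+z_3$ grows by at most $M+1$ per pull up to time $T$, and by at most one per pull afterwards. Thus $2rT'\le T'+MT$, which is false for large $T$. This proves the claim.

By the claim and Lemma 5.1,
$$R(\Lambda)\le\frac L2\Big(1+\frac M\Lambda\Big)+\log2.\tag{8}$$
Take $M=2\sqrt\Lambda$ in (7) and (8), and let $L\to\infty$.

**Second upper bound.** The case $\Lambda=1$ is trivial, so let $1<\Lambda\le e$. Take simple hypotheses $0,1,\dots,q$ and arms $1,\dots,q$. On arm $k$, output 0 charges $q$ to hypothesis $k$. Output 1 charges $q/k$ to every other hypothesis.

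With a known budget, use the arms in the order $k=q,\dots,1$. Stop as soon as $z_0\ge N$, and otherwise move to the next arm when $z_k\ge N$. While arm $k$ is in use, $z_j\ge N$ for $j>k$ and $z_j=z_0$ for $j<k$. So $g(z)\ge N$ at the end.

To count the pulls, consider
$$\frac{N-z_k}q+\frac{k(N-z_0)}q .$$
This quantity starts at $(1+1/q)N$ and is positive before every pull. It falls by one with each pull, and rises by less than one when the arm changes. There are thus at most $(1+1/q)N+q$ pulls, and $R^*\ge L/(1+1/q)-\log2$.

Now let $1-(\log\Lambda)/\Lambda<r<1$, and suppose that some rule holds rate $r$ for arbitrarily large $T$. Let the first $T$ pulls return 0, and put $\ell_k=z_k(T)$. Then $\frac1q\sum_{k=1}^q\ell_k=T$. Also $\ell_k\ge rT$ for $k\in[q]$, because $z_0(T)=0$.

If $\ell_k<rT'$, put $t=\lfloor\ell_k/r\rfloor+1\in(T,T']$. After time $T$, let arm $k$ return 1 and the other arms return 0. Then $z_k(t)=\ell_k<rt$, so
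$$rt\le z_0(t)\le(t-T)\,q/k .$$
This gives $t\ge T/(1-rk/q)$. Since $\ell_k\ge r(t-1)$, we have for every $k\in[q]$
$$\ell_k\ge r\min\Big(T',\frac T{1-rk/q}\Big)-r .$$
Average over $k$, divide by $T$ and let $T\to\infty$. The summand is nondecreasing in $k$, so
$$1\ge\int_0^r\min\Big(\Lambda,\frac1{1-y}\Big)dy=\log\Lambda+1-\Lambda(1-r).$$
The equality uses $r\ge1-1/\Lambda$, which holds because $\Lambda\le e$. The right side exceeds one by the choice of $r$, a contradiction. Apply Lemma 5.1 and let $q,L\to\infty$. ∎

### C.2 Proof of Theorem 6.2.

*Part 1.* Let $p\in\Delta_m$ satisfy $\max_ip_i\le1/2$. In the $B$-round game, let nature answer arm $a$ with the minimizer in the definition of $H_a(p)$. The final state then satisfies $\langle p,x\rangle\le BH(p)$.

All coordinates of $x$ are nonnegative, and all but one are at least $g(x)$. Hence $\langle p,x\rangle\ge g(x)/2$, and so $v_B\le2BH(p)$. Lemma 4.1 gives $H(p)\ge R^*/2$.

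Take each $\beta_{ij}$ uniform on $\{i,j\}$. Every mixture of these distributions has all coordinates at most $1/2$. So $R=R^*/2$ satisfies (1).

*Part 2.* Use Table 2 and let $R>L/2+\log2$. Choose $r>1/2$ with $Lr+\log2<R$. Then choose $\Lambda$ with $r>\frac12(1+M/\Lambda)$.

In the approachability game, let nature play point masses, and regard an allocation $w$ as one pull split among the arms. By (3), coordinate $i$ of the average payoff after $t$ rounds is at most $Lz_i(t)/t+\log2$.

Nature applies Claim C.1 on infinitely many successive disjoint intervals $[T,T']$. The value of $g$ at the average payoff is then below $Lr+\log2$ infinitely often. Since $g$ is 1-Lipschitz, the distance to $\mathcal T_R$ does not tend to zero. So $\mathcal T_R$ is not approachable and contains no B-set. Theorem 3.1 now gives $R_{approach}\le L/2+\log2$.

Letting $\Lambda\to\infty$ in (8) gives the same bound on the exponent of every anytime algorithm. Finally, (7) shows that $L/2+\log2<(\frac12+\varepsilon)R^*$ when $M$ and $L$ are large. ∎

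## References

Berlekamp, E. R. (1964). *Block coding with noiseless feedback.* PhD thesis, MIT.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8.

Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *Conference on Learning Theory*.

Dembo, A. and Zeitouni, O. (2009). *Large Deviations Techniques and Applications.* Springer.

Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55(8):3807–3820.

Jackson, J. R. (1955). Scheduling a production line to minimize maximum tardiness. Research Report 43, Management Science Research Project, UCLA.

Komiyama, J., Jang, K., and Honda, J. (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.

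Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems*, 35.

Nitinawarat, S., Atia, G. K., and Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10):2451–2464.

Russell, S. J. and Zilberstein, S. (1991). Composing real-time systems. *International Joint Conference on Artificial Intelligence*.

Vieille, N. (1992). Weak approachability. *Mathematics of Operations Research*, 17(4):781–791.

Vijayan, S. (2025). Towards minimax optimal algorithms for Active Simple Hypothesis Testing. arXiv:2504.19014.

Zhao, Y., Stephens, C., Szepesvári, C., and Jun, K.-S. (2023). Revisiting simple regret: Fast rates for returning a good arm. *International Conference on Machine Learning*.
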